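# Nonstationary 1-optimal policies and average optimality in countable state dynamic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Markov decision models with countable state and action spaces and bounded incomes. Flynn (1976) proved that a policy which belongs to a class and is 1-optimal within it is average optimal within it, provided the class contains ε-average optimal policies for every ε. We show that the membership requirements can be dropped when the class contains the stationary policies and 1-optimality holds against all policies. We also make the theorem quantitative: if some policy is δ-average optimal in the class, then the 1-optimal policy is $(e/2)\sqrt{L\delta}$-average optimal, where $L$ is the span of the incomes. The constant $e/2$ is best possible. The main tool needs no recurrence assumption: within any infinite set of horizons, the average return of a 1-optimal policy is matched along a subsequence by one nonrandomized stationary policy. Consequently, if all stationary policies have convergent average returns, then so does every 1-optimal policy, and it is average optimal among stationary policies. This answers Flynn's Question 4 affirmatively. An example answers his Question 3 negatively.

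## 1. Introduction

We use the model of Blackwell (1965) and Flynn (1976). The state space $S$ and the action space $A$ are countable; Flynn takes $A$ finite. Choosing $a$ in state $s$ pays $i(s,a)$ and leads to $s'$ with probability $q(s'\mid s,a)$. Incomes are bounded, and $L=\sup i-\inf i$. A *policy* may randomize and may depend on the whole history. A *stationary* policy is a function $f:S\to A$, so it does not randomize.

Let $r_j(s,\pi)$ be the expected income on day $j$ under $\pi$ from the initial state $s$. Put $V^n(s,\pi)=\sum_{j\le n}r_j(s,\pi)$ and $V_\beta(s,\pi)=\sum_{j\ge1}\beta^{j-1}r_j(s,\pi)$ for $0\le\beta<1$. Then

$$(1-\beta)V_\beta(s,\pi)=(1-\beta)^2\sum_{n\ge1}\beta^{n-1}V^n(s,\pi).\tag{1}$$

Below, $\Omega$ is a class of policies, and the policy being judged need not lie in $\Omega$. When no class is named, $\Omega$ consists of all policies.

**Definition 1** (Blackwell (1962), in Flynn's form). A policy $\pi$ is *1-optimal among $\Omega$* if

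$$\liminf_{\beta\to1-}\,(V_\beta(s,\pi)-V_\beta(s,\sigma))\ge0,\qquad s\in S,\ \sigma\in\Omega.\tag{2}$$

It is *optimal* if there is a $\beta_0<1$ such that $V_\beta(s,\pi)\ge V_\beta(s,\sigma)$ for all $s$, all $\sigma$ and all $\beta\in(\beta_0,1)$.

**Definition 2.** The *loss* of $\pi$ at $s$ relative to $\Omega$ is

$$\lambda(s,\pi,\Omega)=\sup_{\sigma\in\Omega}\ \limsup_n\,(V^n(s,\sigma)-V^n(s,\pi))/n .$$

The policy $\pi$ is *$\varepsilon$-average optimal among $\Omega$* if its loss is at most $\varepsilon$ at every state, and *average optimal among $\Omega$* if this holds with $\varepsilon=0$.

**Definition 3** (Veinott (1966)). A policy $\pi$ is *average overtaking optimal* if $\liminf_N N^{-1}\sum_{n\le N}(V^n(s,\pi)-V^n(s,\sigma))\ge0$ for all $s$ and $\sigma$.

In finite models, 1-optimality is equivalent to average overtaking optimality (Denardo and Miller (1968), Lippman (1969)) and implies average optimality. For countable $S$, even an optimal policy may fail to be average optimal (Flynn (1974)). The main positive result of Flynn (1976) is his Theorem 3:

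*Suppose that for every $\varepsilon>0$ some member of $\Omega$ is $\varepsilon$-average optimal among $\Omega$. Then a member of $\Omega$ that is 1-optimal among $\Omega$ is average optimal among $\Omega$.*

To apply this to a nonstationary policy one must put that policy into $\Omega$. The hypothesis then concerns its average returns, which are the quantities one wants to learn about.

**Question 1.** When is a 1-optimal policy that may lie outside $\Omega$ average optimal among $\Omega$, and how large can its loss be otherwise?

Flynn applied his theorem under two conditions, the first of which implies the second (his Lemma 2).

**(EPR)** From every initial state, every stationary policy leads almost surely to a state that is positive recurrent for that policy.

**(C)** The *gain* $g(s,f)=\lim_nV^n(s,f)/n$ exists for every $s$ and every stationary $f$.

He showed that under (EPR) a 1-optimal policy is average optimal among stationary policies if it is itself stationary, or if it is optimal (his Theorem 4 and Corollary 3). He left two questions open, numbered 4 and 3 in his paper.

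**Question 2.** Does that conclusion hold under (EPR) for every 1-optimal policy?

**Question 3.** If some policy is average overtaking optimal, must every optimal policy be so?

Later work on countable models has mainly constructed stationary policies that are optimal in both the discounted and the average senses, under uniform recurrence or ergodicity conditions. See Cavazos-Cadena and Lasserre (1988) and Dekker and Hordijk (1988), (1992). Bishop, Feinberg and Zhang (2014) determined which strict inequalities can hold between upper and lower Abel and Cesàro limits. We know of no earlier answer to Question 2 or 3.

## 2. Outline and discussion

Section 3 treats Question 1 and Section 4 treats Question 2. The examples, including the negative answer to Question 3, are in Section 5. The lemmas are proved in Section 6.

Theorem 1 contains Flynn's theorem. It allows the 1-optimal policy and the nearly average optimal policy to lie outside $\Omega$, provided $\Omega$ contains the stationary policies and 1-optimality holds against all policies. It also bounds the loss with the best constant. Theorem 3 answers Question 2 affirmatively under the weaker condition (C), and shows that a stationary policy then attains the optimal gain.

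Both results rest on Theorem 2, which matches the average returns of any 1-optimal policy by those of a stationary policy along a subsequence of horizons. For total rewards, the existence of an optimal policy implies the existence of a stationary one (van der Wal (1984); see also Ornstein (1969)). Flynn's proof of his Corollary 3 uses a reduction of this kind. No such reduction is available here. Even under (EPR), a 1-optimal policy may exist while no stationary policy is 1-optimal (Example 5). Without (C), it can happen that no stationary policy matches it along all horizons (Example 6).

The central step is Lemma 4. Call an action conserving if some 1-optimal policy begins with it. The lemma says that, from each state and uniformly in $\beta$, a 1-optimal policy is within a constant of the best discounted return obtainable with conserving actions.

**Remark 1.** Several of our tools are classical. The notion of a conserving action is modelled on Dubins and Savage (1965). Lemma 4 is proved by a gliding hump, as in the uniform boundedness principle. Fixing a stationary policy on larger and larger finite sets is an idea of Ornstein (1969), which we use in the form of Baire's theorem. The product topology on stationary policies is standard; see, for instance, Xia, Guo and Cao (2020). The passage from discounted to finite horizon returns is the polynomial method of Karamata (1930).

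## 3. Question 1

**Theorem 1.** *Let $\Omega$ be a class of policies and let $\pi_*$ and $\pi$ be policies. Assume one of the following:*

(a) *$\pi_*$ is 1-optimal, and $\Omega$ contains every stationary policy;*

(b) *$\pi_*$ and $\pi$ belong to $\Omega$, and $\pi_*$ is 1-optimal among $\Omega$.*

*Then for every $s\in S$ and $\delta\ge0$,*

$$\lambda(s,\pi,\Omega)\le\delta\quad\Longrightarrow\quad\lambda(s,\pi_*,\Omega)\le\frac e2\sqrt{L\delta}.\tag{3}$$

*In neither case can $e/2$ be replaced by a smaller constant.*

Letting $\delta\downarrow0$ in case (b) gives Flynn's theorem. Case (a) gives the following.

**Corollary 1.** *Let $\pi_*$ be 1-optimal and let $\Omega$ contain every stationary policy. Then $\pi_*$ is average optimal among $\Omega$ if and only if, for each $s$ and each $\varepsilon>0$, some policy has loss at most $\varepsilon$ at $s$ relative to $\Omega$.*

**Remark 2.** A bound of order $\sqrt{L\delta}$ in case (b) can be extracted from the proof of Flynn's Lemma 1, so only the sharp constant is new in that case. Case (a) depends on the next theorem.

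**Theorem 2.** *Let $\pi_*$ be 1-optimal and let $\mathcal N$ be an infinite set of positive integers. There are a stationary policy $f$ and integers $n_1<n_2<\cdots$ in $\mathcal N$ such that*

$$\lim_k\,(V^{n_k}(s,f)-V^{n_k}(s,\pi_*))/n_k=0,\qquad s\in S.\tag{4}$$

**Remark 3.** Theorem 2 fails if $\pi_*$ is merely average optimal. Suppose that in state $k=1,2,\dots$ one may either stay and receive $1-1/k$, or move to $k+1$ and receive $0$ (Puterman (1994), Example 8.10.2). A nonstationary policy has gain 1, while every stationary policy has a smaller gain.

We need some notation and two lemmas. Let $\Pi(s)$ be the set of policies that satisfy (2) at the state $s$ against all policies. Let $A_0(s)$ be the set of actions $a$ such that some member of $\Pi(s)$, started at $s$, begins with $a$ with probability one. These are the *conserving* actions. If a 1-optimal policy exists, every $A_0(s)$ is nonempty (Lemma 3 below). Put $F_0=\prod_sA_0(s)$, regarded as a set of stationary policies.

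**Lemma 1.** *Let $(x_n)$, $(y_n)$, $(z_n)$ vanish at $n=0$ and have all their increments in one interval of length $L$. Let $\delta\ge0$, and suppose that*

$$\limsup_n\frac{x_n-y_n}n\le\delta,\qquad\limsup_n\frac{z_n-y_n}n\le\delta,\qquad\liminf_{\beta\to1-}(1-\beta)^2\sum_{n\ge1}\beta^{n-1}(x_n-y_n)\ge0 .$$

*Then $\limsup_n(z_n-x_n)/n\le(e/2)\sqrt{L\delta}$.*

**Lemma 2.** *Let $\pi_*$ be 1-optimal, $K\subset S$ finite, $\varphi\in F_0$ and $\varepsilon>0$. For every sufficiently large $n$ there is an $f\in F_0$ that agrees with $\varphi$ on $K$ and satisfies*

$$|V^n(s,f)-V^n(s,\pi_*)|<\varepsilon n,\qquad s\in K.$$

**Proof of Theorem 2.** Give each $A_0(s)$ the discrete topology. The countable product $F_0$ is then completely metrizable.

The map $f\mapsto V^n(s,f)$ is continuous. Indeed, given $f$ and $\eta>0$, some finite set contains the first $n$ states with probability at least $1-\eta$ under $f$. Changing $f$ outside that set changes $V^n(s,f)$ by at most $nL\eta$.

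Let $S_1\subset S_2\subset\cdots$ be finite sets with union $S$. Let $G_m$ be the set of $f\in F_0$ for which there is an $n\in\mathcal N$ with $n\ge m$ and

$$|V^n(s,f)-V^n(s,\pi_*)|<n/m,\qquad s\in S_m .$$

By continuity, $G_m$ is open. Every nonempty open subset of $F_0$ contains a set $\{f:f=\varphi\text{ on }K\}$ with $K$ finite and $K\supset S_m$. Hence $G_m$ is dense, by Lemma 2. By Baire's theorem there is an $f\in\bigcap_mG_m$, and it satisfies (4) along a suitable sequence. ∎

**Proof of Theorem 1.** Suppose that $\lambda(s,\pi,\Omega)\le\delta$. We first show that

$$\limsup_n\,(V^n(s,\pi_*)-V^n(s,\pi))/n\le\delta.\tag{5}$$

In case (b) this holds because $\pi_*\in\Omega$. In case (a), choose an infinite set $\mathcal N$ along which the upper limit in (5) is a limit, and take $f$ and $(n_k)$ from Theorem 2. The left side of (5) then equals $\lim_k(V^{n_k}(s,f)-V^{n_k}(s,\pi))/n_k$. This is at most $\delta$ because $f\in\Omega$.

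Now fix $\sigma\in\Omega$, and put $x_n=V^n(s,\pi_*)$, $y_n=V^n(s,\pi)$ and $z_n=V^n(s,\sigma)$. The first hypothesis of Lemma 1 is (5). The second follows from $\lambda(s,\pi,\Omega)\le\delta$, and the third from (1) and (2). The lemma gives (3). Example 1 shows that the constant is best possible. ∎

## 4. Question 2

**Theorem 3.** *Assume* (C), *and let $\pi_*$ be any 1-optimal policy.*

(i) *The limit $g_*(s)=\lim_nV^n(s,\pi_*)/n$ exists for every $s$.*

(ii) *There is a stationary policy $f$ with $g(s,f)=g_*(s)$ for every $s$.*

(iii) *For every policy $\pi$ and every $s$,*

$$\liminf_nV^n(s,\pi)/n\le\limsup_{\beta\to1-}(1-\beta)V_\beta(s,\pi)\le g_*(s).$$

*In particular, $\pi_*$ and $f$ are average optimal among all policies with convergent average returns, and hence among stationary policies.*

**Corollary 2.** *Under* (EPR), *every 1-optimal policy is average optimal among stationary policies.*

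Combining (i) and (ii) with Corollary 1 gives an existence theorem.

**Corollary 3.** *Assume* (C). *If a 1-optimal policy exists, and an $\varepsilon$-average optimal policy exists for every $\varepsilon>0$, then a stationary average optimal policy exists.*

**Remark 4.** In Corollary 2 the words "among stationary policies" cannot be deleted from the conclusion (Example 3). Nor can they be added to the hypothesis (Example 4). Part (ii) of Theorem 3 fails without (C) (Example 6).

**Proof of Theorem 3.** Fix $s$ and let $\bar g=\limsup_nV^n(s,\pi_*)/n$. Apply Theorem 2 to a set of horizons along which $\bar g$ is the limit. By (C), the resulting stationary policy $f'$ has $g(s,f')=\bar g$.

Now use Lemma 1 with $x_n=V^n(s,\pi_*)$, $y_n=z_n=V^n(s,f')$ and $\delta=0$. Its first hypothesis holds by the choice of $f'$, the second is trivial, and the third follows from (1) and (2). The conclusion is $\liminf_nV^n(s,\pi_*)/n\ge\bar g$, which proves (i).

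For (ii), apply Theorem 2 with $\mathcal N=\{1,2,\dots\}$, and use (i) and (C). The first inequality in (iii) follows from (1). The second follows from (2), because (1) and (i) give $(1-\beta)V_\beta(s,\pi_*)\to g_*(s)$. ∎

## 5. Counterexamples

All the examples have two actions. We shall use the identity

$$(1-\beta)^2\sum_{n\ge1}\beta^{n-1}(w-|n-N|)^+=\beta^{N-w}(1-\beta^w)^2,\tag{6}$$

valid for integers $0\le w\le N$.

The first two examples are *forks*. In state 0, action $k\in\{0,1\}$ starts an infinite deterministic path, called path $k$, on which the actions have no further effect. Let $\pi_k$ always choose $k$. From state 0, every policy is a mixture of $\pi_0$ and $\pi_1$.

**Example 1** (the constant $e/2$). Fix an integer $m\ge2$ and put

$$c=1/m,\qquad\delta=\frac{4c^2}{e^2(1-c)^2}<1,\qquad w_k=4^{k^2},\qquad N_k=mw_k .$$

Define

$$D_n=\delta n-(1-\delta)\sum_{k\ge1}(w_k-|n-N_k|)^+ .$$

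The summands have disjoint supports, so $d_n=D_n-D_{n-1}\in[-1,1]$. Let path 1 pay $d_n^+$ and path 0 pay $d_n^-$ on day $n$. Then $L=1$ and $V^n(0,\pi_1)-V^n(0,\pi_0)=D_n\le\delta n$. Hence $\pi_0$ is $\delta$-average optimal.

By (1) and (6),

$$(1-\beta)(V_\beta(0,\pi_1)-V_\beta(0,\pi_0))=\delta-(1-\delta)\sum_k\beta^{N_k-w_k}(1-\beta^{w_k})^2 .$$

With $u_k=-N_k\log\beta$, the $k$th term of the sum is at most $c^2u_k^2e^{-(1-c)u_k}\le\delta$. Omit one term for which $|\log u_k|$ is least. Since $N_{k+1}/N_k\to\infty$, the sum of the remaining terms tends to 0 as $\beta\to1$. The lower limit of the displayed expression is therefore at least $\delta^2>0$, so $\pi_1$ is optimal.

The horizons $N_k$ show that the loss of $\pi_1$ against $\pi_0$ is at least $(1-\delta)c-\delta$. The ratio of this number to $\sqrt\delta$ tends to $e/2$ as $m\to\infty$. With $\Omega$ the class of stationary policies, both (a) and (b) of Theorem 1 hold.

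**Example 2** (Question 3). Lemma 5 of Flynn (1976) provides a bounded sequence $(a_j)$ such that, with $T_N=\sum_{n\le N}\sum_{j\le n}a_j$ and $\psi(\beta)=\sum_j\beta^{j-1}a_j$,

$$\liminf_NT_N/N=-1,\qquad\limsup_NT_N/N=0,\qquad\lim_{\beta\to1-}\psi(\beta)=0 .$$

Put $\eta_0=0$ and $\eta_m=2\sup\{|\psi(\beta)|:\beta^{m-1}>\frac12\}$ for $m\ge1$. The numbers $\eta_1,\eta_2,\dots$ are finite and decrease to 0. Let path 0 pay nothing, and let path 1 pay $a_j+\eta_j-\eta_{j-1}$ on day $j$.

Given $\beta$, let $m\ge1$ be least with $\beta^m\le\frac12$. Then

$$V_\beta(0,\pi_1)=\psi(\beta)+(1-\beta)\sum_n\beta^{n-1}\eta_n\ge\psi(\beta)+\eta_m/2\ge0 .$$

So $\pi_1$ is optimal. On the other hand, $N^{-1}\sum_{n\le N}V^n(0,\pi_1)=T_N/N+o(1)$. Hence $\pi_0$ is average overtaking optimal and $\pi_1$ is not.

The next three examples are *ladders*, a simplified form of the model in Flynn's Example 8. There are rungs $1,2,\dots$, and for each $k$ there is a finite list of incomes, called block $k$, of length between $4^k$ and $4^{k+1}$. At rung $k$:

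- action 0 pays 0 and leads to rung $k+1$ or to rung 1, each with probability $\frac12$;
- action 1 starts a forced path that pays the incomes of block $k$ on consecutive days and ends at rung 1.

Under any stationary policy, rung 1 is reached almost surely and has a finite mean return time. So (EPR) holds.

Let $\pi_0$ always choose action 0. Let $\pi^\circ$ first use action 0 until rung 1 is reached. Then, for $k=1,2,\dots$ in turn, let it use action 0 until rung $k$ is reached and take block $k$ there.

The climb from rung 1 to rung $k$ takes $2^k-2$ days on average, and only climbs with $4^{k-1}\le n$ can begin by day $n$. The expected number of days spent climbing up to day $n$ is therefore $O(\sqrt n)$. Let $B_n$ be the sum of the first $n$ terms of the concatenation of blocks $1,2,\dots$. For each $s$ we obtain

$$V^n(s,\pi^\circ)=B_n+O(\sqrt n).\tag{7}$$

**Example 3** (under (EPR), an optimal policy need not be average optimal among all policies). Let block $k$ pay $-1$ for $4^k$ days, $+1$ for $2\cdot4^k$ days, and $-1$ for $4^k$ days. This shape is Flynn's. With $z=\beta^{4^k}$, the discounted value of the block is $-(1-z)^3(1+z)/(1-\beta)\le0$. So $\pi_0$ is optimal, and its gain is 0. But $B_n=4^k$ for some $n<\frac{13}3\,4^k$, so (7) gives $\limsup_nV^n(1,\pi^\circ)/n\ge3/13$.

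**Example 4** (under (EPR), 1-optimality among stationary policies is not enough). Let $\eta=1/100$. Let block $k$ pay $1-\eta$ for $4^k$ days and then $-1-\eta$ for $4^k$ days. Every block has a negative sum, so every stationary policy has gain at most 0. Also

$$B_n=-\eta n+\sum_k(4^k-|n-N_k|)^+,\qquad N_k=4^k+2\sum_{1\le j<k}4^j<2\cdot4^k .$$

For $\beta>\frac12$, choose $k\ge1$ so that $z=\beta^{4^k}\in(\frac1{16},\frac12]$. By (6),

$$(1-\beta)^2\sum_n\beta^{n-1}B_n\ge-\eta+z(1-z)^2\ge\tfrac1{64}-\tfrac1{100}>0 .$$

By (1) and (7), $\pi^\circ$ is 1-optimal among stationary policies. Yet $\liminf_nV^n(s,\pi^\circ)/n=-\eta$, while $\pi_0$ has gain 0.

**Example 5** (under (EPR), all 1-optimal policies may be nonstationary). Let block $k$ be $(1,0,\dots,0,-1)$, of length $4^k$. Let $\chi$ be the indicator function of the set of rungs, and let $s_n$ be the state on day $n$. The total income of the first $n$ days is $\chi(s_1)-\chi(s_{n+1})$. Hence

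$$V_\beta(s,\pi)=\chi(s)-(1-\beta)\sum_n\beta^{n-1}E\chi(s_{n+1})\le\chi(s).$$

Under $\pi^\circ$, the expected number of days on rungs up to day $n$ is $O(\sqrt n)$. So $V_\beta(s,\pi^\circ)\to\chi(s)$, and $\pi^\circ$ is 1-optimal. A stationary policy spends a positive fraction of its time at rung 1, so it is not 1-optimal. Fisher and Ross (1968) found a similar phenomenon for the average criterion.

**Example 6** (the subsequence in Theorem 2 is needed). A *dip of width $w$* is a forced path that pays $-1$ for $w$ days and then $+1$ for $w$ days. Its discounted cost, that is, minus its discounted value, is

$$\frac{(1-\beta^w)^2}{1-\beta}\le\min\Big\{w^2(1-\beta),\ \frac1{1-\beta}\Big\}.$$

The system passes through stages $k=1,2,\dots$. Stage $k$ has an entrance, sites $1,\dots,N$, and integer parameters

$$T,\qquad M=2^kT^2,\qquad N=2^kM,\qquad w_1\ge M,\qquad w_{l+1}\ge2w_l\quad(l<N).$$

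From the entrance the system moves, with income 0, to a uniformly chosen site. At site $l$ there are two actions.

- *Go* starts a dip of width $T$, followed by $M$ forced days with income 0.
- *Wait* pays 0. The system stays at the site with probability $1-1/w_l$, and otherwise enters a dip of width $w_l$.

Both routes end at site $l+1$, or at the next entrance if $l=N$.

Let $s_0$ be the first entrance. Choose the parameters stage after stage, in the order listed. Uniformly over stationary policies started at $s_0$, the mean time to arrive at the first site visited in stage $k$ is bounded in terms of the earlier stages. Likewise, the mean time to arrive at site $l$, counted as 0 if that site is skipped, is bounded in terms of the parameters preceding $w_l$. Take $T$ and $w_l$ to be multiples of 4 and at least 16 times the respective bounds. By Markov's inequality, the probability that such an arrival occurs after more than $T/4$ days, respectively $w_l/4$ days, is at most $\frac14$.

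Let $\pi_*$ wait at the first site it visits after each entrance, for $M$ days or until it falls into a dip. Let it go at all other times.

Consider the cost of stage $k$ under $\pi_*$, discounted to its entrance. The dips of width $T$ start at least $M$ days after the entrance and at least $M$ days apart. Together they cost at most

$$T^2(1-\beta)\beta^M/(1-\beta^M)\le T^2/M=2^{-k}.$$

The dip of width $w_l$ occurs with probability at most $M/(Nw_l)$. So these dips together cost at most

$$\frac MN\sum_l\min\Big\{w_l(1-\beta),\ \frac1{w_l(1-\beta)}\Big\}\le4\cdot2^{-k}.$$

The cost of each fixed stage tends to 0 as $\beta\to1$. By dominated convergence, so does the total cost. No policy has a positive discounted return, apart from the forced remainder of a dip in which it starts. Hence $\pi_*$ is 1-optimal. For each $s$, the returns $V^n(s,\pi)$ are bounded above. Lemma 1 with $y_n=z_n=0$ and $\delta=0$ now shows that $V^n(s,\pi_*)/n\to0$, and so $\pi_*$ is average optimal.

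Now let $f$ be stationary, start at $s_0$, and fix a stage. The accumulated income is never positive. There are two cases.

If $f$ goes at every site $l>N/2$, then with probability at least $\frac14$ a dip of width $T$ starts after at most $T/4$ days. Thus $V^T(s_0,f)\le-3T/16$.

Otherwise $f$ waits at some site $l>N/2$. That site is visited with probability at least $\frac12$. With probability at least $\frac14$, it is reached after at most $w_l/4$ days. Given this, its dip starts after at most $w_l/4$ further days with probability at least $1-e^{-1/4}>\frac15$. Thus $V^{w_l}(s_0,f)\le-w_l/40$.

Since this applies to every stage, $\liminf_nV^n(s_0,f)/n\le-1/40$ for every stationary $f$. So no stationary policy satisfies (4) along all horizons, and none is $\varepsilon$-average optimal for $\varepsilon<1/40$.

## 6. Proofs

**Proof of Lemma 1.** We may assume $L>0$. Put $m_n=(z_n-x_n)^+$. The first two hypotheses give

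$$m_n=\max(x_n,z_n)-x_n\le y_n-x_n+\delta n+o(n).$$

Since $(1-\beta)^2\sum_nn\beta^{n-1}=1$, the third hypothesis yields

$$\limsup_{\beta\to1-}(1-\beta)^2\sum_n\beta^{n-1}m_n\le\delta.\tag{8}$$

Let $\rho=\limsup_nm_n/n$, so that $\rho\le L$. Suppose $\rho>0$ and fix $0<c<\rho/L$. For infinitely many $N$ we have $m_N\ge Lw$, where $w=\lfloor cN\rfloor$. Because $|m_{n+1}-m_n|\le L$, it follows that $m_n\ge L(w-|n-N|)^+$ for all $n$.

Take $\beta=e^{-2/N}$ and let $N\to\infty$ through these values. By (6) and (8),

$$\delta\ge Le^{-2(1-c)}(1-e^{-2c})^2=Le^{-2}(2\sinh c)^2\ge4Lc^2/e^2 .$$

Letting $c\uparrow\rho/L$ gives $\rho\le(e/2)\sqrt{L\delta}$. ∎

Lemma 2 requires three further lemmas. From now on $\pi_*$ is a fixed 1-optimal policy. After an affine change of the incomes we may assume $0\le i\le1$. Write $W_\beta(s)=V_\beta(s,\pi_*)$. By (2),

$$\pi\in\Pi(s)\iff V_\beta(s,\pi)-W_\beta(s)\to0\quad\text{as }\beta\to1.\tag{9}$$

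A countable mixture of policies is realized by a policy: at each history, choose the action according to its conditional distribution under the mixed law.

For a history $h=(s_1,a_1,\dots,s_n)$, let $\pi[h]$ be the continuation of $\pi$ after $h$, regarded as a policy started at $s_n$. Let $\pi[h,a]$ choose $a$ first and then continue as $\pi$ does. Thus $\pi[h]$ is a mixture of the policies $\pi[h,a]$.

**Lemma 3.** *Let $\pi\in\Pi(s)$, and let $h$ be a history that ends at $x$ and has positive probability under $\pi$ from $s$.*

(a) *$\pi[h]\in\Pi(x)$. If $\pi$ chooses $a$ at $h$ with positive probability, then $\pi[h,a]\in\Pi(x)$, and so $a\in A_0(x)$.*

(b) *Replacing the continuation after $h$ by any member of $\Pi(x)$ gives a member of $\Pi(s)$.*

**Proof.** Let $h$ end on day $n$ and have probability $p>0$. If $\pi'$ is obtained from $\pi$ by replacing $\pi[h]$ with $\sigma$, then

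$$V_\beta(s,\pi')-V_\beta(s,\pi)=p\beta^{n-1}(V_\beta(x,\sigma)-V_\beta(x,\pi[h])).$$

For every $\sigma$ the left side has upper limit at most 0. Hence $\pi[h]\in\Pi(x)$. Replacing only the component $\pi[h,a]$ of the mixture $\pi[h]$ shows in the same way that $\pi[h,a]\in\Pi(x)$. If $\sigma\in\Pi(x)$, the right side tends to 0 by (9), which proves (b). ∎

Call a policy *conserving* if it uses only conserving actions, and let $U_\beta(s)$ be the supremum of $V_\beta(s,\pi)$ over conserving policies. By Lemma 3, a member of $\Pi(s)$ started at $s$ almost surely uses only conserving actions. After a change on histories of probability zero, we may regard it as conserving. In particular, $W_\beta\le U_\beta$.

We use two standard facts about discounted models with countable states and actions and bounded incomes (Blackwell (1965)). The value satisfies the optimality equation, and for each $\eta>0$ some stationary policy is within $\eta$ of the value at all states. Both facts remain true when the admissible actions depend on the state.

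**Lemma 4.** *For every $s$,*

$$C(s)=\sup_{0\le\beta<1}(U_\beta(s)-W_\beta(s))<\infty .$$

**Proof.** We first show that, for each $\beta$,

$$U_\beta(s)=\sup_{\pi\in\Pi(s)}V_\beta(s,\pi).\tag{10}$$

Fix $f\in F_0$, a positive integer $N$ and $\eta>0$. Choose a finite set $H$ of histories of length at most $N$, each of positive probability under $f$ from $s$. Choose it to be closed under taking initial segments, and to contain the history on day $N$ with probability at least $1-\eta$ under $f$.

Start from $\pi_*$ and go through $H$ in order of increasing length. At each $h\in H$, with last state $x$, replace the continuation by a member of $\Pi(x)$ that begins with $f(x)$. This does not alter the choices at histories already treated. When $h$ is treated, the current policy acts as $f$ on the proper initial segments of $h$. So $h$ has positive probability, and Lemma 3(b) applies.

We end with a policy $\pi\in\Pi(s)$ that acts as $f$ on $H$. Therefore

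$$|V_\beta(s,\pi)-V_\beta(s,f)|\le(\eta+\beta^N)/(1-\beta).$$

Since $U_\beta(s)=\sup_{f\in F_0}V_\beta(s,f)$, and $N$ and $\eta$ are arbitrary, (10) follows.

Now suppose that $C(s)=\infty$. Since $U_\beta-W_\beta\le1/(1-\beta)$, the difference is unbounded on every interval $(b,1)$. We choose weights $w_k$, discount factors $\beta_k$ and policies $\pi_k\in\Pi(s)$ inductively, writing $\Delta_k(\beta)=V_\beta(s,\pi_k)-W_\beta(s)$. Given the choices for $j<k$, put

$$w_k=2^{-k}\prod_{j<k}(1-\beta_j).$$

By (9) and (10), we can choose $\beta_k>1-1/k$ and $\pi_k\in\Pi(s)$ such that

$$|\Delta_j(\beta_k)|\le1\quad(j<k),\qquad w_k\Delta_k(\beta_k)\ge2 .$$

For $j>k$ we have $w_j|\Delta_j(\beta_k)|\le w_j/(1-\beta_k)\le2^{-j}$. The bound $w_j|\Delta_j(\beta_k)|\le2^{-j}$ also holds for $j<k$.

Let $\pi$ be the mixture that follows $\pi_k$ with probability $w_k$, and $\pi_*$ with the remaining probability. For every $k$,

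$$V_{\beta_k}(s,\pi)-W_{\beta_k}(s)=\sum_jw_j\Delta_j(\beta_k)\ge2-\sum_{j\ne k}2^{-j}\ge1 .$$

This contradicts the 1-optimality of $\pi_*$. ∎

**Lemma 5.** *Let $K\subset S$ be finite and nonempty, and let $\varphi\in F_0$. There is a conserving policy $\sigma$ that chooses $\varphi(x)$ at every visit to every $x\in K$ and satisfies*

$$\lim_{\beta\to1-}(1-\beta)(U_\beta(s)-V_\beta(s,\sigma))=0,\qquad s\in K.$$

**Proof.** For each $x\in K$, choose a conserving $\pi_x\in\Pi(x)$ that begins with $\varphi(x)$. Let $\sigma$ follow $\varphi$ until $K$ is first visited. At each visit to a state $x\in K$, let $\sigma$ discard the past and start $\pi_x$ afresh.

Start at $x\in K$, and let $\tau\in\{1,2,\dots,\infty\}$ be the number of transitions before the next visit to $K$. On $\{\tau<\infty\}$, let $h$ be the history at that visit, let $Y$ be its last state, and put

$$D_\beta=V_\beta(Y,\pi_x[h])-W_\beta(Y).$$

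By Lemma 3(a) and (9), $D_\beta\to0$ almost surely on $\{\tau<\infty\}$. By Lemma 4, $D_\beta\le\max_{y\in K}C(y)$. Dominated convergence gives $E_x[D_\beta^+;\tau<\infty]\to0$.

The policies $\sigma$ and $\pi_x$ agree on the first $\tau$ days. Hence

$$V_\beta(x,\pi_x)-V_\beta(x,\sigma)=E_x\big[\beta^\tau\big(D_\beta+W_\beta(Y)-V_\beta(Y,\sigma)\big);\ \tau<\infty\big].$$

Let $M_\beta=\max_{y\in K}(W_\beta(y)-V_\beta(y,\sigma))^+$. Using (9) for $\pi_x$, the bound $\tau\ge1$ and the finiteness of $K$, we obtain

$$M_\beta\le o(1)+\beta M_\beta .$$

Thus $(1-\beta)M_\beta\to0$. Finally, $0\le U_\beta(s)-V_\beta(s,\sigma)\le C(s)+M_\beta$ for $s\in K$. ∎

**Proof of Lemma 2.** We may assume that $K$ is nonempty. Choose $p(u)=\sum_{j=1}^Jc_je^{-ju}$ such that

$$\int_0^\infty|\mathbf 1_{[0,1)}(u)-p(u)|\,du<\varepsilon.\tag{11}$$

This is possible because the substitution $v=e^{-u}$ reduces it to approximating $v^{-1}\mathbf 1_{(1/e,1]}(v)$ by a polynomial in $L^1[0,1]$. For a horizon $n$, put $\beta_j=e^{-j/n}$, $j=1,\dots,J$. We shall find one stationary policy that is nearly as good as $\pi_*$ for all $J$ of these discount factors.

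For $a\in A_0(x)$, define

$$\gamma_\beta(x,a)=U_\beta(x)-i(x,a)-\beta\sum_yq(y\mid x,a)U_\beta(y).$$

This function is bounded, and it is nonnegative by the optimality equation. For a conserving policy $\pi$, telescoping gives

$$U_\beta(s)-V_\beta(s,\pi)=\sum_{t\ge1}\beta^{t-1}E\gamma_\beta(s_t,a_t)\le\sum_{t=1}^N\beta^{t-1}E\gamma_\beta(s_t,a_t)+\frac{\beta^N}{1-\beta}\tag{12}$$

for every $N$.

Consider an auxiliary minimization problem with the same transitions. Its discount factor is $\beta_J$, the smallest of the $\beta_j$, and its daily cost is $\Gamma_n=\sum_{j=1}^J\gamma_{\beta_j}$. The only admissible action at $x\in K$ is $\varphi(x)$, and the admissible set at $x\notin K$ is $A_0(x)$.

The policy $\sigma$ of Lemma 5 is admissible. Since $\beta_J\le\beta_j$ and $\gamma_{\beta_j}\ge0$, the equality in (12) shows that its cost from $s\in K$ is at most

$$\sum_{j=1}^J(U_{\beta_j}(s)-V_{\beta_j}(s,\sigma))=o(n).$$

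Let $f_n$ be an admissible stationary policy whose cost is within 1 of the infimum at every state. Then $f_n\in F_0$ and $f_n=\varphi$ on $K$. Under $f_n$, from any $s\in K$,

$$\sum_{t\ge1}\beta_J^{t-1}E\Gamma_n(s_t,a_t)=o(n).\tag{13}$$

Fix a positive integer $R$. For $t\le Rn$ we have $\beta_j^{t-1}\le1\le e^{JR}\beta_J^{t-1}$. Also $\beta_j^{Rn}/(1-\beta_j)\le e^{-R}(n+1)$. So (12) with $N=Rn$, together with (13), gives

$$0\le U_{\beta_j}(s)-V_{\beta_j}(s,f_n)\le e^{JR}\,o(n)+e^{-R}(n+1).$$

Divide by $n$, let $n\to\infty$, and then let $R\to\infty$. In view of Lemma 4, we obtain

$$V_{\beta_j}(s,f_n)-W_{\beta_j}(s)=o(n),\qquad j=1,\dots,J,\ s\in K.\tag{14}$$

Now fix $s\in K$ and put $d_t=r_t(s,f_n)-r_t(s,\pi_*)$, so that $|d_t|\le1$. Then

$$\frac1n\Big|\sum_{t=1}^nd_t\Big|\le\frac1n\Big|\sum_{t\ge1}p\Big(\frac{t-1}n\Big)d_t\Big|+\frac1n\sum_{t\ge1}\big|\mathbf 1_{[0,1)}-p\big|\Big(\frac{t-1}n\Big).$$

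The first term on the right equals $n^{-1}\big|\sum_jc_j(V_{\beta_j}(s,f_n)-W_{\beta_j}(s))\big|$, which tends to 0 by (14). The second is a Riemann sum of a piecewise continuous, exponentially decaying function, and it converges to the integral in (11). Since $K$ is finite, $f_n$ has the required property for all large $n$. ∎
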